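\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scr}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\blacksquare$\smallskip}

\title{A Periodic Distributed Observer of Least Dimension for a Time-Invariant Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least dimension of a distributed observer with arbitrarily fast
convergence is determined for a jointly observable, $n$-dimensional system
$\dot x=Ax$, $y_i=C_ix$, $i\in\{1,\ldots,m\}$, on any fixed directed neighbor
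graph. Agents may use their neighbors' estimator states to form their
estimates. The minimum is over all estimators, nonlinear and time-varying ones
included, with locally Lipschitz dynamics and continuous readouts. A list of
estimator dimensions is attainable exactly when each agent passes a counting
test and an observability test, and it is then attained by linear estimators
with periodic gains. For strongly connected graphs, nonzero $C_i$, $m\geq2$ and
$n\geq3$, the worst-case least dimension is exactly $\lceil m(n-1)/2\rceil$,
and at this dimension the Floquet spectrum can be freely assigned. An example
has least dimension $m+n-4$, although every linear time-invariant observer for
it needs at least $(m-2)(n-1)$ states. One more state per agent suffices when
the graph switches arbitrarily among strongly connected graphs, provided agents
have a common clock and know the labels of their current neighbors. For linear
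estimators with continuous periodic gains selected by the current graph, these
extra states cannot in general all be removed.
\end{abstract}

\section{Introduction}

A single observer for an $n$-dimensional system $\dot x=Ax$, $y=Cx$ needs
$n-\rank C$ states if its convergence rate is to be arbitrary. The familiar
distributed observers give roughly this many states to each of $m$ agents. An
agent which hears its neighbors, however, does not have to store a whole
estimate. It is enough that its neighborhood does. This paper determines how
much can be saved in this way. It turns out that the largest possible saving
is always achieved by linear estimators with periodic gains, and that linear
estimators with constant gains can miss it by an unbounded factor.

\subsection{The Problem}

The network is that of Wang and Morse \cite{WM}. Agent
$i\in\mathbf m=\{1,\ldots,m\}$ measures $y_i$, where
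\begin{equation}
\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\R^n.\label{sys}
\end{equation}
Write $C=\col(C_1,\ldots,C_m)$ and $y=Cx\in\R^s$. Throughout, (\ref{sys}) is
{\em jointly observable}, meaning that $(C,A)$ is observable. The set
$\scr N_i$ consists of $i$ and all $j$ for which the {\em neighbor graph}
$\mathbb N$ has an arc from $j$ to $i$.

Agent $i$ has an estimator state $z_i\in\R^{n_i}$, with $n_i=0$ allowed. It
can read $z_{[i]}=\col(z_j:j\in\scr N_i)$ and a measurement $\bar y_i=D_ix$.
Measurements are {\em shared} if $D_i=\col(C_j:j\in\scr N_i)$, as in the
problem posed in \cite{WM}. They are {\em private} if $D_i=C_i$, as in the
observer built there. Our results cover both cases unless one is named.

By a {\em distributed observer} we mean any family
\begin{equation}
\dot z_i=f_i(t,z_{[i]},\bar y_i),\quad x_i=h_i(t,z_{[i]},\bar y_i),\quad
i\in\mathbf m,\label{gen}
\end{equation}
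whose solutions exist for all $t\geq0$ and whose errors $e_i=x_i-x$ tend to
zero from every initial state. Here $f_i$ is piecewise continuous in $t$ and
locally Lipschitz in its other arguments, uniformly on bounded time intervals,
and $h_i(t,\cdot,\cdot)$ is continuous for each $t$. The observer {\em has
rate} $\alpha>0$ if $e_i(t)=O(e^{-\alpha t})$ as $t\to\infty$ for each $i$ and
each initial state. Its {\em dimension} is $\nu=n_1+\cdots+n_m$.

The problem is to find all lists $(n_1,\ldots,n_m)$ for which distributed
observers of every rate exist. The smallest $\nu$ among these lists is the
{\em least dimension}.

\subsection{Background}

For strongly connected graphs, Park and Martins \cite{PM} obtained a stable
discrete-time observer of dimension $mn+m-1$. Wang and Morse \cite{WM} showed
in continuous time that the spectrum is freely assignable at that dimension.
They closed by asking, among other things, for observers of least dimension
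and for observers on changing graphs. Dimension $mn$ was reached in \cite{MS}.
Han, Trentelman, Wang and Shen \cite{HTWS} lowered it to
$mn-\sum_i\rank C_i$, the smallest general bound we know of in the literature,
and left the minimum open. The continuous-time observers for changing graphs
in \cite{WLM,split} use $n$ states per agent.

We add to this work in three ways. First, the problem above is solved for
every fixed graph (Theorem~\ref{main}). Under the hypotheses of the main
theorem of \cite{WM}, with $m\geq2$ and $n\geq3$, periodic gains lower
$mn+m-1$ to $\lceil m(n-1)/2\rceil$ and keep the spectrum free. No observer of
the form (\ref{gen}) does better in the worst case (Corollary~\ref{half}).
Second, this saving is not available to linear time-invariant observers. Among
those, $mn+m-1$ is optimal to leading order in the worst case, and the example
which shows this has least dimension $m+n-4$ (Proposition~\ref{gap}). Third,
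arbitrary switching among strongly connected graphs costs at most one state
per agent (Theorem~\ref{switch}). For periodic gains selected by the current
graph, a conservation law shows that the cost can be positive
(Proposition~\ref{liou}). Unlike the observers of \cite{WM,HTWS,WLM}, the
periodic ones need a common clock. On a fixed strongly connected graph the
clock can be replaced by one state per agent (Corollary~\ref{clock}).

Several of the underlying ideas are borrowed. Naor and Roth \cite{NR} stored a
static file so that every neighborhood of a graph can decode it, and related
the memory required to fractional domination. Anderson and Moore \cite{AM}
showed that time-varying gains can remove decentralized fixed modes. Costello
and Egerstedt \cite{CE} realized global linear maps by local time-varying
weights, and Lie brackets are used in \cite{MGE} to imitate missing links. Our
use of the Borsuk--Ulam theorem follows the theory of nonlinear widths
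\cite{DHM}, and the bound for time-invariant observers is a min-cut argument
of the kind found in \cite{PS}. The difficulty specific to the present problem
is that a neighborhood may have no state to spare. The states which relay
information must then also yield a correct estimate at every instant.

\section{Observer Design Equations}

The observers we construct for fixed graphs are linear:
\begin{equation}
\dot z_i=\sum_{j\in\scr N_i}H_{ij}(t)z_j+K_i(t)\bar y_i,\quad
x_i=M_i(t)\begin{bmatrix}z_{[i]}\\ \bar y_i\end{bmatrix}.\label{lin}
\end{equation}
We call (\ref{lin}) {\em periodic} if its coefficients are smooth and have a
common period $T$. With $z=\col(z_1,\ldots,z_m)$, its state equations read
$\dot z=H(t)z+K(t)y$. For a $\nu\times n$ matrix $V$, let $V_i$ and $V_{[i]}$
be the rows corresponding to $z_i$ and $z_{[i]}$. The time-varying form of the
design equations of \cite{WM} is
\begin{equation}
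\boxed{\dot V+VA=HV+KC}\label{d1}
\end{equation}
\begin{equation}
\boxed{M_i\col(V_{[i]},D_i)=I,\quad i\in\mathbf m}\label{d2}
\end{equation}
When these hold, $\epsilon=z-Vx$ satisfies
\begin{equation}
\dot\epsilon=H\epsilon,\qquad e_i=M_i\col(\epsilon_{[i]},0).\label{err}
\end{equation}
Suppose $V$ is smooth and $T$-periodic and, for all $t$,
\begin{equation}
\rank\col(V_{[i]},D_i)=n,\qquad i\in\mathbf m.\label{rk}
\end{equation}
Then the Moore--Penrose inverses solve (\ref{d2}) and are smooth and
$T$-periodic. We say that the design {\em has spectrum} $\Lambda$ if the
transition matrix of $H$ over $[0,T]$ is $e^{FT}$ for a real matrix $F$ with
spectrum $\Lambda$. Thus $\Lambda$ is a list of Floquet exponents for
(\ref{err}). A list is {\em symmetric} if it is invariant under complex
conjugation. We write $\|\cdot\|$ for the maximum norm and the matrix norm it
induces.

Condition (\ref{rk}) forces
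\begin{equation}
\sum_{j\in\scr N_i}n_j+\rank D_i\geq n,\qquad i\in\mathbf m.\label{count}
\end{equation}
A second restriction arises because an agent with no state relays nothing. Let
$\scr R_i$ consist of $i$ and all $j$ joined to $i$ by a directed path from
$j$ whose vertices $k\neq i$ all have $n_k>0$. The restriction is that
\begin{equation}
\big(\col(D_j:j\in\scr R_i),A\big)\text{ is observable},\quad i\in\mathbf m.
\label{reach}
\end{equation}
Call $(n_1,\ldots,n_m)$ {\em admissible} if (\ref{count}) and (\ref{reach})
hold. Note that (\ref{reach}) is automatic when $\mathbb N$ is strongly
connected and all $n_i$ are positive. Neither nonlinearity nor time variation
can evade these two conditions.

\begin{proposition}\label{nec}
Let $\alpha>0$ be such that every eigenvalue of $A$ has real part greater than
$-\alpha$. If some distributed observer (\ref{gen}) has rate $\alpha$, then
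its list of dimensions is admissible.
\end{proposition}

All propositions are proved in Section~\ref{analysis}.

\section{Centralized Observers}

We first ignore the restrictions which $\mathbb N$ places on the dynamics. The
aim is a time-invariant system $\dot z=Fz+Gy$ of dimension $\nu$ and a constant
matrix $V$ satisfying (\ref{rk}) and
\begin{equation}
VA=FV+GC.\label{syl}
\end{equation}
Two designs are needed. For $\scr J\subset\{1,\ldots,\nu\}$, let $V_{\scr J}$
denote the rows of $V$ indexed by $\scr J$.

\smallskip\noindent{\bf Diagonal Observers:} In the first design each scalar
state is driven by its own observable set of measurements.

\begin{lemma}\label{diag}
For $a\in\{1,\ldots,\nu\}$ let $C^{(a)}$ consist of rows of $C$, with
$(C^{(a)},A)$ observable. Let finitely many pairs $(\scr J,D)$ with
$|\scr J|+\rank D\geq n$ be given, and let $\mu>\|A\|$. Then (\ref{syl}) has a
solution in which $F$ is diagonal with diagonal entries less than $-\mu$, row
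$a$ of $G$ is supported on the rows forming $C^{(a)}$, and
$\rank\col(V_{\scr J},D)=n$ for every given pair.
\end{lemma}

\pf{Lemma \ref{diag}} Take row $a$ of $V$ to be
$v_a=g_aC^{(a)}(A-\lambda_aI)^{-1}$ with $\lambda_a<-\mu$. Then
$v_aA=\lambda_av_a+g_aC^{(a)}$, which gives (\ref{syl}). Choose the rows in
order. At step $a$, consider each pair with $a\in\scr J$ for which $D$ and the
rows of $V_{\scr J}$ chosen so far have a common null vector $u\neq0$, and fix
one such $u$. By observability,
$(g,\lambda)\mapsto gC^{(a)}(A-\lambda I)^{-1}u$ is a nonzero rational
function. There are finitely many of these functions, so some real
$(g_a,\lambda_a)$ with $\lambda_a<-\mu$ makes them all nonzero. Hence for
every pair, each new row indexed by $\scr J$ raises the rank until it reaches
$n$. \epf

\noindent{\bf Observers with a Given Spectrum:} The second design combines $m$
reduced-order observers \cite{Lu} in a single state space.

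\begin{lemma}\label{spec}
Suppose $\nu\geq1$ and (\ref{count}) holds. For every symmetric list $\Lambda$
of $\nu$ complex numbers, there is a real solution of (\ref{syl}) such that
$F$ has spectrum $\Lambda$ and $V$ satisfies (\ref{rk}).
\end{lemma}

\pf{Lemma \ref{spec}} Let $F_0$ be the companion matrix with spectrum
$\Lambda$. Let $\scr V$ be the linear space of all $V$ such that $VA-F_0V=GC$
for some $G$. We claim that for each $i$, some member of $\scr V$ is injective
on $\ker D_i$.

Put $k=\dim\ker D_i$. Then $k\leq\nu$, and we may assume $k>0$. Choose
coordinates in which $\ker D_i$ is spanned by the last $k$ unit vectors.
Partition $A$ accordingly into blocks $A_{11},A_{12},A_{21},A_{22}$, and let
$\tilde C$ be the last $k$ columns of $C$. The pair
$(\col(A_{12},\tilde C),A_{22})$ is observable, since an unobservable
eigenvector $u$ would give an eigenvector $\col(0,u)$ of $A$ in $\ker C$. So
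the $\nu$-dimensional pair
\[
\hat C=\diag(\col(A_{12},\tilde C),I_{\nu-k}),\qquad\hat A=\diag(A_{22},0)
\]
is observable too. By the dual of Heymann's lemma \cite{He}, an output
injection makes this pair observable through a single output. Assigning the
spectrum through that output gives $L=[L_1\;L_2\;L_3]$, partitioned like the
rows of $\hat C$, such that $\hat F=\hat A-L\hat C$ is cyclic with spectrum
$\Lambda$. Thus $\hat F=S^{-1}F_0S$ for some real $S$.

Let $J=\col(I_k,0)$ and $\hat V=[-L_1\;\;J]$. Since
\[
\hat FJ=JA_{22}-L_1A_{12}-L_2\tilde C,
\]
the last $k$ columns of $\hat VA-\hat F\hat V-L_2C$ vanish. The rows of this
matrix therefore lie in the row span of $D_i$, and hence in that of $C$. So
$S\hat V\in\scr V$. Its restriction to $\ker D_i$ is $SJ$, which is injective.
This proves the claim.

For each $i$, injectivity thus fails only on a proper algebraic subset of
$\scr V$. Fix $V\in\scr V$ outside all of these subsets, with its matrix $G$.
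By (\ref{count}), for each $i$ there is a $\nu\times\nu$ matrix $R$ such that
$(RV)_{[i]}$ is injective on $\ker D_i$. Almost every $R$ is therefore
nonsingular and has this property for all $i$. The triple
$(RF_0R^{-1},RG,RV)$ is the required solution. \epf

\section{Distributed Observers}

\subsection{Fixed Neighbor Graph $\mathbb N$}

Define the {\em signal graph} $\mathbb G$ as follows. Its vertices are the
scalar components of $z$ and $y$. It has an arc from $b$ to $a\neq b$ whenever,
for some $i$, $a$ is a component of $z_i$ and $b$ is a component of $z_{[i]}$
or $\bar y_i$. Index the entries of a $\nu\times(\nu+s)$ matrix $[F\;G]$ by
pairs $(a,b)$ of vertices. Call the matrix {\em local} if each nonzero entry
with $a\neq b$ corresponds to an arc from $b$ to $a$. Call it {\em routable}
if each such entry corresponds to a directed path from $b$ to $a$. The state
equations in (\ref{lin}) are those with $[H(t)\;K(t)]$ local. The main tool is
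that local periodic gains reproduce any routable system exactly at the end of
each period, while moving $z$ very little in between.

\begin{proposition}\label{emu}
Let $[F\;G]$ be routable. For every sufficiently small $T>0$ there is a smooth
$T$-periodic matrix $[H(t)\;K(t)]$, local for each $t$, such that:
\begin{enumerate}
\item for every solution of (\ref{sys}) and every $z(0)$, the solutions of
$\dot z=Hz+Ky$ and $\dot z=Fz+Gy$ agree at $t=T$;
\item $\int_0^T(\|H\|+\|K\|)\,dt\to0$ as $T\to0$.
\end{enumerate}
\end{proposition}

Suppose that $[F\;G]$ is routable and that a constant matrix $V^0$ satisfies
(\ref{rk}) and (\ref{syl}). Take $H$ and $K$ from Proposition~\ref{emu}, and
let $V(t)$ solve (\ref{d1}) with $V(0)=V^0$. Then $V(t)x(t)$ solves
$\dot z=Hz+Ky$ and $V^0x(t)$ solves $\dot z=Fz+Gy$, both from the same initial
state. Since $x(T)$ is arbitrary, property 1 gives $V(T)=V^0$. Hence $V$ is
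$T$-periodic. By property 2 and Gronwall's inequality,
$\max_t\|V(t)-V^0\|\to0$ as $T\to0$. So for small $T$, (\ref{rk}) holds at all
times and (\ref{d2}) has a smooth periodic solution. Finally, property 1 with
$x=0$ shows that the transition matrix of $H$ over $[0,T]$ is $e^{FT}$. We
have obtained a periodic design whose spectrum is that of $F$.

It remains to supply $F$, $G$ and $V^0$. Let the list of dimensions be
admissible. For a component $a$ of $z_i$, let $C^{(a)}$ consist of the rows of
$C$ which occur in some $D_j$, $j\in\scr R_i$. The pair $(C^{(a)},A)$ is
observable by (\ref{reach}). Since $n_i>0$, every agent in $\scr R_i$ has a
state, so $\mathbb G$ has a path to $a$ from each of these measurements. Apply
Lemma~\ref{diag} with $\mu>\alpha+\|A\|$ to the pairs $(\scr J_i,D_i)$, where
$\scr J_i$ indexes $z_{[i]}$. The resulting $[F\;G]$ is routable, and by
(\ref{err}) the periodic design has rate $\alpha$. If $\mathbb N$ is strongly
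connected and all $n_i>0$, then every $[F\;G]$ is routable, and
Lemma~\ref{spec} may be used instead. Together with Proposition~\ref{nec},
this proves our main result.

\begin{theorem}\label{main}
For a jointly observable system (\ref{sys}), any fixed neighbor graph, and
integers $n_i\geq0$, the following are equivalent.
\begin{enumerate}
\item For every $\alpha>0$ there is a distributed observer (\ref{gen}) with
dimensions $n_i$ and rate $\alpha$.
\item For every $\alpha>0$ there is a periodic linear observer (\ref{lin})
with dimensions $n_i$ and rate $\alpha$.
\item The list $(n_1,\ldots,n_m)$ is admissible.
\end{enumerate}
Moreover, if $\mathbb N$ is strongly connected and the $n_i$ are positive and
satisfy (\ref{count}), then every symmetric list of $\nu$ complex numbers is
the spectrum of a periodic design with these dimensions.
\end{theorem}

For strongly connected graphs the least dimension is therefore within $m$ of
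the value of a linear program. Indeed, let real numbers $t_j\geq0$ minimize
$\sum_jt_j$ subject to (\ref{count}), with $t_j$ in place of $n_j$. The minimum
is a lower bound, and the list $n_j=\lfloor t_j\rfloor+1$ is admissible. The
worst case can be computed exactly.

\begin{corollary}\label{half}
Let $m\geq2$ and $n\geq3$. If $\mathbb N$ is strongly connected and all
$C_i\neq0$, there are periodic designs of dimension
\[
\nu=\left\lceil m(n-1)/2\right\rceil
\]
with private measurements and any symmetric spectrum. For some such graph and
system, this number is the least dimension even with shared measurements.
\end{corollary}

\pf{Corollary \ref{half}} Each $\scr N_i$ has at least two elements and
$\rank C_i\geq1$. If $n$ is odd, take $n_i=(n-1)/2$. If $n$ is even, we use the
known fact that some set $\scr S$ of $\lceil m/2\rceil$ vertices meets every
$\scr N_i$. To verify it, take a spanning tree directed away from its root.
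The vertices of even depth meet every $\scr N_i$, and so do the vertices of
odd depth together with the root. The sizes of these two sets add up to $m+1$,
so the smaller can be enlarged to $\scr S$. Take $n_i=n/2$ on $\scr S$ and
$n_i=n/2-1$ elsewhere. In both cases the $n_i$ are positive, satisfy
(\ref{count}) and have the stated sum.

For the second assertion, let $\mathbb N$ be a directed cycle and let all
$C_i$ equal a single row $c$ with $(c,A)$ observable. Then (\ref{count}) reads
$n_{i-1}+n_i\geq n-1$, with labels modulo $m$. Summing gives
$2\nu\geq m(n-1)$. \epf

\subsection{Time-Invariant Observers}

Theorem~\ref{main} is false with constant gains in place of periodic ones. Let
$m\geq3$ and $n\geq2$. Let $\mathbb N$ consist of the path $1\to2\to\cdots\to m$
and arcs from $m$ to all other vertices. Let $A=0$ and $C_1=I$, and let every
other $C_i$ be the first row of $I$. This example satisfies all hypotheses of
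the main theorem of \cite{WM}.

\begin{proposition}\label{gap}
With shared measurements, the least dimension in this example is $m+n-4$.
Every distributed observer (\ref{lin}) with constant coefficients has
dimension at least $(m-2)(n-1)$.
\end{proposition}

The gap comes from the repeated eigenvalue of $A$. A linear time-invariant
relay needs a separate state for each of the modes with that eigenvalue which
it must pass on, whereas a periodic relay can pass them on in turn. Time
invariance alone is not the obstacle, as the next result shows. In the example
it gives a nonlinear time-invariant observer of dimension $2m+n-4$.

\begin{corollary}\label{clock}
Let $\mathbb N$ be strongly connected and $(n_1,\ldots,n_m)$ admissible. For
every $\alpha>0$ there is a distributed observer with dimensions $n_i+1$ and
rate $\alpha$ whose maps $f_i,h_i$ are smooth and independent of $t$.
\end{corollary}

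\pf{Corollary \ref{clock}} Take the periodic observer of rate $\alpha$
constructed above, and let agent $i$ evaluate its gains at an added state
$\tau_i$ instead of at $t$, where
\[
\dot\tau_i=1+\beta\sum_{j\in\scr N_i}(\tau_j-\tau_i).
\]
Fix $\mu>\alpha+\|A\|$. By strong connectivity, for large $\beta$ every
solution satisfies $\tau_i=t+\tau_*+O(e^{-\mu t})$ with a constant $\tau_*$
common to all agents. The gains are Lipschitz, so $\epsilon=z-V(t+\tau_*)x$
obeys
\[
\dot\epsilon=H(t+\tau_*)\epsilon+O\big(e^{-\mu t}(\|\epsilon\|+\|x\|)\big).
\]
Variation of constants and Gronwall's inequality show that
$e^{\alpha t}\|\epsilon\|$ is bounded. Hence
$e_i=O(\|\epsilon\|+e^{-\mu t}\|x\|)=O(e^{-\alpha t})$. \epf

\subsection{Changing Neighbor Graph $\mathbb N(t)$}

Let $\scr G$ be a family of strongly connected graphs on $\mathbf m$, and let
$\mathbb N(t)\in\scr G$ be piecewise constant with no bound on how fast it
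switches. Agent $i$ knows $t$ and $\scr N_i(t)$, but nothing else about the
current graph. Constant switching signals are allowed, so by
Proposition~\ref{nec} arbitrary rates require (\ref{count}) for every graph in
$\scr G$. Let $n_1,\ldots,n_m$ be any list with this property. We give agent
$i$ a state $\zeta_i\in\R^{n_i}$ from which estimates are formed, and one
scalar $w_i$ which carries the measurements in turn.

Apply Lemma~\ref{diag} with every $C^{(a)}=C$, with $\mu>\alpha+1+\|A\|$, and
with the pairs $(\scr J_i,D_i)$ of all agents in all graphs of $\scr G$. This
gives $F=\diag(F_1,\ldots,F_m)$, $G$ and $V^0$. Let $c_p$ be row $p$ of $C$,
let $G_p$ be column $p$ of $G$, and let $\scr P_i$ index the rows of $C$ which
form $C_i$.

Fix smooth functions $\chi_1,\ldots,\chi_s$ of period one, with values in
$[0,1]$ and disjoint supports. Fix smooth functions $\phi_p$ of period one such
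that $\phi_p^2$ has mean one and $\chi_p=1$ on the support of $\phi_p$. Put
\begin{gather*}
v(t)=\sum_p\phi_p(t/T)c_p,\qquad g(t)=\sum_p\phi_p(t/T)G_p,\\
\delta_i(t)=1-\sum_{p\notin\scr P_i}\chi_p(t/T).
\end{gather*}
Then $0\leq\delta_i\leq1$, and at each time some $\delta_i$ equals one. Also
$\delta_ivx=\sum_{p\in\scr P_i}\phi_p(t/T)c_px$, which agent $i$ can compute
from $y_i$.

The product $gv$ has mean $GC$, so $R(t)=\int_0^t(gv-GC)\,d\tau$ is
$T$-periodic and $O(T)$. The operator $\scr L:X\mapsto FX-XA$ is exponentially
stable and $\scr LV^0=-GC$. Therefore
\[
V(t)=V^0+R(t)+\int_{-\infty}^te^{\scr L(t-\tau)}\scr LR(\tau)\,d\tau
\]
is a $T$-periodic solution of $\dot V+VA=FV+gv$, and $V(t)=V^0+O(T)$
uniformly. Fix $T$ so small that (\ref{rk}) holds for all $t$ and all graphs
in $\scr G$. Let $M_i$ be the Moore--Penrose solution of (\ref{d2}). It
depends only on $t$ and $\scr N_i(t)$, because $V$ does not depend on the
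switching. Agent $i$'s estimator is
\begin{align*}
\dot\zeta_i&=F_i\zeta_i+g_iw_i,\qquad x_i=M_i\col(\zeta_{[i]},\bar y_i),\\
\dot w_i&=(\dot v+vA)x_i+\beta\!\!\sum_{j\in\scr N_i(t)}\!\!(w_j-w_i)
+\beta\delta_i(vx-w_i),
\end{align*}
where $g_i$ is block $i$ of $g$ and $\beta>0$. With $\epsilon_i=\zeta_i-V_ix$
and $\eta_i=w_i-vx$, we have $e_i=M_i\col(\epsilon_{[i]},0)$ and
\begin{align*}
\dot\epsilon_i&=F_i\epsilon_i+g_i\eta_i,\\
\dot\eta_i&=\beta\sum_{j\in\scr N_i(t)}(\eta_j-\eta_i)-\beta\delta_i\eta_i
+(\dot v+vA)e_i.
\end{align*}
We need the following uniform version of a standard consensus result
\cite{Mo}. It is proved in Section~\ref{analysis}.

\begin{lemma}\label{cons}
There is a $\gamma>0$, depending only on $m$, with the following property. Let
$\mathbb N(t)$ be piecewise constant and always strongly connected. Let
$\delta_i(t)\in[0,1]$ be continuous with $\sum_i\delta_i(t)\geq1$. Then the
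transition matrix $\Phi$ of
$\dot\eta_i=\beta\sum_{j\in\scr N_i(t)}(\eta_j-\eta_i)-\beta\delta_i\eta_i$
satisfies $\|\Phi(t,\tau)\|\leq2e^{-\beta\gamma(t-\tau)}$ for $t\geq\tau$.
\end{lemma}

There is a constant $\kappa$, independent of $\beta$ and of the switching,
such that $\|g\|\leq\kappa$ and $|(\dot v+vA)e_i|\leq\kappa\|\epsilon\|$. Let
$\bar\epsilon$ and $\bar\eta$ be the maxima of
$e^{\alpha\tau}\|\epsilon(\tau)\|$ and $e^{\alpha\tau}\|\eta(\tau)\|$ over
$[0,t]$. For $\beta\gamma>\alpha$, variation of constants gives
\[
\bar\epsilon\leq\|\epsilon(0)\|+\kappa\bar\eta,\qquad
\bar\eta\leq2\|\eta(0)\|+\frac{2\kappa}{\beta\gamma-\alpha}\,\bar\epsilon.
\]
Choose $\beta\gamma>\alpha+4\kappa^2$. Then
$\bar\epsilon\leq2\|\epsilon(0)\|+4\kappa\|\eta(0)\|$ for all $t$, which
proves the following.

\begin{theorem}\label{switch}
Let (\ref{sys}) be jointly observable, let $\scr G$ be a family of strongly
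connected graphs, and let (\ref{count}) hold for each of them. For every
$\alpha>0$ there are linear estimators of dimensions $n_i+1$ and a constant
$c$ such that
\[
\|e_i(t)\|\leq ce^{-\alpha t}\big(\|x(0)\|+\|z(0)\|\big),\qquad i\in\mathbf m,
\]
for every piecewise constant $\mathbb N(t)\in\scr G$. Agent $i$'s gains depend
only on $t$ and $\scr N_i(t)$, and are smooth and periodic in $t$ for each
neighbor set.
\end{theorem}

In particular, if $m\geq2$ and all $C_i\neq0$, then $\lfloor n/2\rfloor+1$
states per agent suffice for arbitrary switching among all strongly connected
graphs. By the example in Corollary~\ref{half}, no common dimension below
$\lfloor n/2\rfloor$ suffices for all such systems.

The added states cannot always all be dropped. Let $m=n=2d+2$ with $d\geq1$,
let $A=0$, let $C_i$ be row $i$ of $I$, and let measurements be shared. Let
$\mathbb N^+$ be the cycle with $\scr N_i^+=\{i-1,i\}$ and $\mathbb N^-$ the
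cycle with $\scr N_i^-=\{i,i+1\}$, with labels modulo $m$. The list
$(d,\ldots,d)$ is admissible for each of these graphs.

\begin{proposition}\label{liou}
In this example, let two sets of coefficients for (\ref{lin}) with all $n_i=d$
be given, one to be used on $\mathbb N^+$ and one on $\mathbb N^-$. Suppose
they are continuous and have a common period. Then for some initial state and
some switching signal the errors do not tend to zero. This remains true if
switching times must be separated by any prescribed dwell time.
\end{proposition}

Thus for estimators of this kind, the smallest common dimension is $d$ on
either cycle alone and $d+1$ when the two alternate.

\section{Analysis}\label{analysis}

We begin with the lower bound for general observers.

\pf{Proposition \ref{nec}} Fix $z(0)$ and $i$. The hypothesis on $\alpha$
means that
\begin{equation}
e^{-\alpha t}\|e^{-At}\|\to0\quad\text{as }t\to\infty.\label{slow}
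\end{equation}
For each positive integer $c$, let $\scr E_c$ be the set of $x(0)$ such that
$\|e_i(t)\|\leq ce^{-\alpha t}$ for all $t\geq c$. For each $t$, both $z(t)$
and $e_i(t)$ are continuous in $x(0)$. So the $\scr E_c$ are closed, and they
cover $\R^n$. By Baire's theorem some $\scr E_c$ contains a ball, and hence a
sphere of positive radius with some center $x_*$.

Suppose (\ref{count}) fails at $i$. For each $t\geq c$, the map
$x(0)\mapsto(z_{[i]}(t),\bar y_i(t))$ sends this sphere continuously into a
linear space of dimension at most $n-1$. The Borsuk--Ulam theorem \cite{Ma}
says that such a map takes the same value at two antipodal points
$x_*\pm u_t$. These two initial states give the same estimate $x_i(t)$, so
$\|e^{At}u_t\|\leq ce^{-\alpha t}$. By (\ref{slow}), $u_t\to0$. This is
impossible because the radius is fixed.

Suppose next that (\ref{reach}) fails at $i$, and let $u\neq0$ be an
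unobservable vector. If $j\in\scr R_i$, $k\in\scr N_j$ and $n_k>0$, then
$k\in\scr R_i$. So the states $z_j$, $j\in\scr R_i$, form a system whose only
inputs are the $\bar y_j$, $j\in\scr R_i$, and $x_i$ is an output of this
system. These inputs vanish both for $x(0)=0$ and for $x(0)=u$. By uniqueness
of solutions the two estimates coincide, whence $e^{At}u=O(e^{-\alpha t})$.
This contradicts (\ref{slow}). \epf

Proposition~\ref{emu} rests on two lemmas. The first breaks a routable map into
small local steps. Let $E_{ab}(\theta)$ be the identity matrix with $\theta$
added to entry $(a,b)$.

\begin{lemma}\label{fact}
Fix a directed graph. Let $\scr A$ be the algebra of square matrices whose
entry $(a,b)$ is zero whenever $a\neq b$ and there is no path from $b$ to $a$.
There is an integer $\ell$ such that every $\Psi\in\scr A$ near $I$ is a
product of $\ell$ factors $E_{ab}(\theta)$, in each of which either $a=b$ or
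there is an arc from $b$ to $a$. All the $\theta$ tend to zero as $\Psi\to I$.
If $a$ has no incoming arcs and $\Psi_{aa}=1$, then $\theta=0$ in the factor
$E_{aa}(\theta)$.
\end{lemma}

\pf{Lemma \ref{fact}} Apply Gauss--Jordan elimination with diagonal pivots.
That is, for each column $b$ in turn and each $a\neq b$ reachable from $b$,
clear entry $(a,b)$ by multiplying on the left by a suitable $E_{ab}(\theta)$.
The matrix stays in $\scr A$, so no other entries need clearing. Near $I$ the
pivots are nonzero, and the multipliers are continuous functions of $\Psi$
which vanish at $I$. The rows of vertices with no incoming arcs are never
changed. What remains is a diagonal matrix near $I$, which is a product of one
factor $E_{aa}(\theta)$ for each $a$. Since
$E_{ab}(\theta)^{-1}=E_{ab}(-\theta)$ for $a\neq b$, this gives the
factorization with paths in place of arcs.

If a shortest path from $b$ to $a$ is not an arc, let $c$ be the vertex
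preceding $a$ on it. Then $a,b,c$ are distinct, and
\[
E_{ab}(\theta_1\theta_2)=E_{ac}(\theta_1)E_{cb}(\theta_2)
E_{ac}(-\theta_1)E_{cb}(-\theta_2).
\]
Write $\theta=\theta_1\theta_2$ with $|\theta_1|=|\theta_2|=|\theta|^{1/2}$, and
use induction on the length of the path. \epf

The steps will be carried out at different times, while $x$ is moving. The
second lemma compensates for this motion exactly. By the Cayley--Hamilton
theorem, $e^{At}=\sum_{k=0}^{n-1}\rho_k(t)A^k$ with analytic functions
$\rho_k(t)=t^k/k!+O(t^n)$. Put $r_k(\sigma)=T^{-k}\rho_k(T\sigma)$. Then
\begin{equation}
e^{At}=\sum_{k=0}^{n-1}r_k(t/T)(TA)^k,\label{exp}
\end{equation}
and $r_k(\sigma)\to\sigma^k/k!$ uniformly on $[0,1]$ as $T\to0$.

\begin{lemma}\label{kern}
Fix $0\leq\sigma_0<\sigma_1\leq1$ and $k\in\{0,\ldots,n-1\}$. For small $T$
there is a smooth scalar function $\varphi_k$, supported in
$(T\sigma_0,T\sigma_1)$, such that $\int\varphi_k(t)e^{At}dt=(TA)^k$ and
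$\int|\varphi_k|\,dt$ stays bounded as $T\to0$.
\end{lemma}

\pf{Lemma \ref{kern}} Fix a nonzero smooth function $\psi\geq0$ supported in
$(\sigma_0,\sigma_1)$. Consider the $n\times n$ matrix with entries
$\int\psi(\sigma)\sigma^jr_l(\sigma)\,d\sigma$, $0\leq j,l<n$. Up to a scaling
of columns, its limit as $T\to0$ is the Gram matrix of
$1,\sigma,\ldots,\sigma^{n-1}$ with weight $\psi$, which is nonsingular. So for
small $T$ there is a polynomial $\pi$ of degree less than $n$, with bounded
coefficients, such that $\int\psi\pi r_l\,d\sigma$ is one for $l=k$ and zero
otherwise. By (\ref{exp}), $\varphi_k(t)=T^{-1}\psi(t/T)\pi(t/T)$ has the
stated properties. \epf

\pf{Proposition \ref{emu}} Put $u_k=C(TA)^kx(0)$ for $0\leq k<n$. By
(\ref{exp}), the solution of $\dot z=Fz+Gy$ satisfies
\begin{gather*}
z(T)=e^{FT}z(0)+\sum_k\Gamma_ku_k,\\
\Gamma_k=\int_0^Tr_k(t/T)e^{F(T-t)}G\,dt=O(T).
\end{gather*}
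Its effect on $\col(z,u_0,\ldots,u_{n-1})$ is thus multiplication by
\[
\Psi=\begin{bmatrix}e^{FT}&[\Gamma_0\;\cdots\;\Gamma_{n-1}]\\0&I\end{bmatrix},
\]
and $\Psi\to I$ as $T\to0$. In $\mathbb G$, replace each measurement vertex $p$
by $n$ copies $(p,k)$ with the same outgoing arcs. Copy $(p,k)$ stands for
component $p$ of $u_k$. Since $[F\;G]$ is routable, so is
$[e^{Ft}\;\;e^{Ft}G]$. Hence $\Psi$ lies in the algebra $\scr A$ of the
enlarged graph. Factor $\Psi$ by Lemma~\ref{fact}. The copies have no incoming
arcs, so in every factor $E_{ab}(\theta)\neq I$ the index $a$ is a component
of $z$.

Divide $[0,T]$ into $\ell$ equal slots and assign them to the factors from
right to left. Write $z^a$ and $y^p$ for scalar components. During the slot of
a factor $E_{ab}(\theta)\neq I$, hold every component of $z$ other than $z^a$
constant, and set
\[
\dot z^a=\begin{cases}
\log(1+\theta)\,\varphi(t)z^a,&b=a,\\
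\theta\varphi(t)z^b,&b\neq a\text{ a component of }z,\\
\theta\varphi_k(t)y^p,&b=(p,k).
\end{cases}
\]
Here $\varphi\geq0$ is smooth, is supported inside the slot and has integral
one, and $\varphi_k$ is given by Lemma~\ref{kern} for that slot. In the slots
of identity factors, hold all of $z$ constant. These gains are local. Each
slot has exactly the effect of its factor, because in the third case $z^a$
increases by $\theta$ times component $p$ of $C(TA)^kx(0)$. This gives
property 1. The number of slots is fixed, and each contributes $O(|\theta|)$
to the integral in property 2, which therefore tends to zero. The gains vanish
near the ends of each slot, so their periodic extension is smooth. \epf

\pf{Proposition \ref{gap}} Here $D_1$ and $D_2$ have rank $n$, while for
$i\geq3$ the signal $\bar y_i$ contains only the first component of $x$. The
list with $n_1=0$, $n_2=\cdots=n_{m-1}=1$ and $n_m=n-2$ is admissible. Indeed,
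for $i\geq3$ we have $\{i-1,m\}\subset\scr N_i$ and $2\in\scr R_i$. The sum of
this list is $m+n-4$.

Fix $k\in\{2,\ldots,m-1\}$. The only arc entering $\scr S=\{k+1,\ldots,m\}$
comes from $k$. If $n_k=0$, then $\scr R_m\subset\scr S$ and (\ref{reach})
fails. So every admissible list has $n_k\geq1$ for these $k$. It also has
$n_{m-1}+n_m\geq n-1$ by (\ref{count}). Its sum is thus at least
$(m-3)+(n-1)$. By Theorem~\ref{main} the least dimension is $m+n-4$.

Now let (\ref{lin}) be a distributed observer with constant coefficients. Take
$z(0)=0$ and $x\equiv u$, where $u$ lies in the $(n-1)$-dimensional space
$\scr U$ of vectors with first component zero. The Laplace transform of $z_k$
is $\lambda^{-1}Z(\lambda)u$, where $Z$ is a rational matrix with $n_k$ rows.
All measurements available in $\scr S$ vanish, so $z_k$ is the only input to
the estimators in $\scr S$. The transform of $x_m$ is therefore
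$\lambda^{-1}P(\lambda)Z(\lambda)u$ for a rational matrix $P$. Since
$x_m(t)\to u$, the final value theorem gives $P(\lambda)Z(\lambda)u\to u$ as
$\lambda\downarrow0$. Thus an injective map on $\scr U$ is a limit of maps of
rank at most $n_k$. Hence $n_k\geq n-1$ for each of the $m-2$ values of $k$.
\epf

\pf{Lemma \ref{cons}} The hypotheses are unchanged when time is shifted or
rescaled, so take $\beta=1$ and $\tau=0$. The matrix $\Phi(t,0)$ is
nonnegative and its row sums are at most one. Write row sum $i$ as
$1-e^{-mt}q_i(t)$. Then $q_i\geq0$, and since $|\scr N_i|-1+\delta_i\leq m$,
\[
\dot q_i\geq\delta_i+\sum_{j\in\scr N_i(t),\,j\neq i}q_j.
\]
So each $q_i$ is nondecreasing and $\sum_iq_i$ grows at rate at least one.
Hence some $q_i(m)\geq1$. Suppose that at some time the set
$\scr S=\{i:q_i\geq1\}$ is neither empty nor all of $\mathbf m$. At every later
instant some arc leaves this set $\scr S$, so $\sum_{i\notin\scr S}q_i$ grows
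at rate at least one. Within $m$ further time units another $q_i$ reaches one.
Therefore $q_i(m^2)\geq1$ for all $i$, that is,
$\|\Phi(m^2,0)\|\leq1-e^{-m^3}$. Iterating this bound proves the lemma with
$\gamma=-m^{-2}\log(1-e^{-m^3})$, because $(1-e^{-m^3})^{-1}\leq2$. \epf

The last proof shows that any contraction of volume achieved on one cycle is
matched by an equal expansion on the other.

\pf{Proposition \ref{liou}} Mark the two sets of coefficients by
$\sigma\in\{+,-\}$, let $T$ be their period, and suppose that the errors always
tend to zero. The state $x$ is constant, and each $M_i^\sigma(t)$ is
$n\times n$. Hold the graph at $\mathbb N^\sigma$. Since $x_i(t+kT)\to x$ as
$k\to\infty$, every $x$ lies in the range of $M_i^\sigma(t)$. So $M_i^\sigma$
has a continuous periodic inverse. Let $V_i^\sigma$ be the rows of this
inverse which correspond to $z_i$. For every permitted switching signal
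$\sigma(t)$ we then have
\begin{equation}
z(t)-V^{\sigma(t)}(t)x\to0.\label{lim}
\end{equation}

Fix $t_0\geq0$ and switch at the times $t_0+kqT$, $k=1,2,\ldots$, where the
integer $q$ is large enough to respect the dwell time. Since $z$ is
continuous, (\ref{lim}) gives $V^+(t_0)=V^-(t_0)$. So both equal a single
periodic matrix $V(t)$.

Hold the graph at $\mathbb N^\sigma$ again. Periodic functions whose difference
tends to zero are equal, so
\[
(M_i^\sigma)^{-1}=\col(V_{[i]},D_i),
\]
with the neighbors of $\mathbb N^\sigma$. In particular
$X_i=\col(V_i,V_{i+1},C_i,C_{i+1})$ is nonsingular at all times. Write the
state equation in integral form on $[kT,kT+t]$ and let $k\to\infty$. By
(\ref{lim}), $V$ is continuously differentiable and
\[
\dot V_i=\sum_{j\in\scr N_i^\sigma}H_{ij}^\sigma V_j+K_i^\sigma D_i
\]
for both values of $\sigma$.

Now $\scr N_i^-=\scr N_{i+1}^+=\{i,i+1\}$. Use $\sigma=-$ for $\dot V_i$ and
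$\sigma=+$ for $\dot V_{i+1}$. This gives $\dot X_i=Q_iX_i$, where the diagonal
blocks of $Q_i$ are $H_{ii}^-$, $H_{i+1,i+1}^+$, $0$ and $0$. Since $X_i$ is
periodic and nonsingular, Liouville's formula gives
$\int_0^T\tr Q_i\,dt=0$. Summing over $i$,
\[
\int_0^T\tr H^+dt+\int_0^T\tr H^-dt=0.
\]
But (\ref{lim}) with $x=0$ shows that each system $\dot z=H^\sigma z$ is
asymptotically stable. Its transition matrix over one period has determinant
less than one, so both integrals are negative. This is a contradiction. \epf

\section{Concluding Remarks}

On a fixed graph, the dimensions of a distributed observer with arbitrarily
fast convergence are limited only by the count (\ref{count}) and the
observability condition (\ref{reach}). Periodic linear estimators attain this
limit, and linear time-invariant ones can be far from it.

The saving is not free. The designs are centralized, and their gains may be
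large and rapidly varying. We have made no claim about sensitivity to noise,
and it would be useful to know how much of it is forced by a given dimension.
The clock states of Corollary~\ref{clock} grow linearly in time, and we have
not shown that $m$ of them are needed. Finally, Theorem~\ref{switch} determines
the attainable dimensions under switching only to within one state per agent.
Proposition~\ref{liou} shows that, for periodic gains selected by the current
graph, an exact answer must involve the family of graphs as a whole.

\end{document}
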